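# How well can fewer than 4n fixed input patterns characterise a linear-optical network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single list of $O(n)$ coherent input patterns determines every $n$-input linear-optical network, up to output phases, from its output intensities. An exact guarantee of this kind costs about $4n$ patterns. Here, we determine what a shorter list, fixed in advance, can still guarantee. For lossless networks with an unrestricted number of outputs and $2n\le m\le 4n$, the best worst-case overlap between two networks that agree on $m$ patterns is $m/(2n)-1+O(\log n/n)$. For unitary $n\times n$ networks, we find the optimum exactly when $m+2$ is a power of two, and bound the error within a factor of two and a logarithmic term otherwise. In particular, if $n$ is a power of two, then for any $2n-2$ inputs there is a unitary network whose outputs can all be exchanged in pairs without changing any reading. The trade-off is approached by random patterns in which some input modes are attenuated. With a small linear surplus of patterns, this scheme is robust to noise, with constants independent of $n$. Our guarantees are information-theoretic, and we do not claim an efficient decoder.

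## Introduction

### Motivation

A linear-optical network (LON) with $n$ inputs and $N$ outputs is described by a transfer matrix $M\in\mathbb C^{N\times n}$. We call it *passive* if $M^\dagger M\le\mathbb I$, *lossless* if $M^\dagger M=\mathbb I$, and *unitary* if it is lossless and $N=n$. Write $M_j^\dagger$ for the $j$-th row. A coherent input pattern $\alpha\in\mathbb C^n$ produces the intensities

$$I_j(\alpha)=|\langle M_j,\alpha\rangle|^2,\qquad 1\le j\le N. \tag{1}$$

Suess et al. [1] treat (1) as one phase retrieval problem per row. They prove that PhaseLift reconstructs $M$, up to row phases, from $m=Cn$ random patterns, and they conjecture the value $C=4$. Their guarantee is *universal*: one list of patterns serves all transfer matrices. This is the natural requirement for a test routine that is installed once and then used for every setting of a programmable chip.

Two features of the optical problem suggest that far fewer patterns might do. First, devices are assessed by a figure of merit averaged over all modes, in which a few wrong rows hardly matter. Second, energy conservation couples the rows. The rows of a unitary are orthogonal, so they cannot all equal one unfavourable signal.

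In this work, we quantify the saving. A universal guarantee of overlap $f\in(0,1)$ on all lossless networks costs

$$m=2n(1+f)+O(\log n)$$

patterns. Even the weakest constant overlap therefore requires half as many patterns as exact recovery.

### Background: counting measurements in phase retrieval

Two thresholds are known for a single vector in $\mathbb C^n$. *Almost every* vector is determined by $2n$ generic intensities [2–5], and Xu [6] recently proved that no smaller family achieves this. *Every* vector is determined by $4n-4$ generic intensities, which is optimal for $n=2^j+1$ [7]. Smaller families exist for $n=4$ and $n=6$ [8–10], but Heinosaari, Mazzarella and Wolf [11] showed that $4n-O(\log n)$ measurements are always necessary. Wang and Xu [12] connected such bounds to nonsingular bilinear maps.

The lower bounds of [7, 11, 12] are the closest precursors of ours. They produce one pair of indistinguishable vectors. In a unitary network this spoils two rows and still allows overlap $1-2/n$. Repeating the argument on orthogonal complements produces more pairs, but reaches only half of the error found below. The sharp constant requires that all pairs be chosen together.

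## Limits of universal LON characterisation

We measure errors by the phase-corrected Frobenius distance used in [1]:

$$\Delta(M,M')=\frac12\min_{|\mu_j|=1}\|M'-D(\mu)M\|_2^2,\qquad D(\mu)=\operatorname{diag}(\mu_1,\dots,\mu_N). \tag{2}$$

For lossless networks, $\Delta=n(1-f)$, where

$$f=\frac1n\max_\mu\big|\operatorname{Tr}\big(M'^\dagger D(\mu)M\big)\big|=\frac1n\sum_j|\langle M_j,M_j'\rangle|$$

is the *overlap*. Its square is the single-photon process fidelity, optimised over output phases. Exchanging two outputs of a unitary network gives $\Delta=2$.

Two networks with the same number of outputs are *indistinguishable* by a list of inputs if all their intensities agree on that list. Define

$$\Delta^*(n,m)=\inf_{\alpha_1,\dots,\alpha_m}\ \sup\{\Delta(M,M'):M,M'\text{ lossless and indistinguishable}\},$$

where $N$ is unrestricted. Let $\Delta^*_U(n,m)$ be the same quantity for unitary networks. Throughout, $n\ge2$ and

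$$s=\min\big\{n,\ \max\{0,\ 2n-1-\lceil m/2\rceil\}\big\},\qquad \kappa=\lceil\log_2 2n\rceil. \tag{3}$$

**Theorem 1 (Lossless networks).** *For all $n$ and $m$,*

$$s-\kappa\le\Delta^*(n,m)\le s.$$

*More precisely, let $\delta\in(0,1)$.*

*(a) There are $m$ input patterns for which any two indistinguishable passive networks obey $\Delta\le(1+\delta)s$.*

*(b) For any $m$ input patterns there are indistinguishable lossless networks with $\Delta\ge s-\kappa$ and $N\le 2n^2+n$. There is also such a pair with $\Delta\ge(s-\kappa)/(1+\delta)$ and $N=O(n/\delta^2)$. In both cases, the networks differ only by exchanges of pairs of outputs.*

The guaranteed overlap thus rises linearly from zero at $m\approx2n$ to one at $m\approx4n$. The two known thresholds of phase retrieval are the endpoints of this line.

Part (b) uses more outputs than inputs. The next result shows that, for every $n$, there is a value of $m$ at which unitary networks already saturate the upper bound, with no logarithmic loss.

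**Theorem 2 (Unitary networks).** *Let $h$ be the power of two with $h<n\le2h$, and let $m=4h-2$. For any $m$ input patterns there is a unitary network with $n-h$ disjoint pairs of outputs such that the two outputs in each pair have equal intensities on every pattern. Consequently,*

$$\Delta^*_U(n,4h-2)=2(n-h)=s.$$

*For arbitrary $m$, one has $(s-\kappa)/2\le\Delta_U^*(n,m)\le s$.*

For $n=h+1$, the theorem gives a single pair, which corresponds to the obstruction in [7, 12]. For $n=2h$, it gives two unitaries of overlap zero that agree on all $2n-2$ patterns.

The lower bounds in both theorems hold for readings $I_j=\langle M_j,\Gamma_lM_j\rangle$ with arbitrary Hermitian matrices $\Gamma_1,\dots,\Gamma_m$. Partially coherent illumination therefore does not evade them. Since $\sqrt\Delta$ obeys the triangle inequality, any estimate computed from the data has error at least $\Delta(M,M')/4$ on one of the two networks.

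These bounds concern universal guarantees, where the network may depend on the list. They do not apply to adaptive inputs, or to a network chosen independently of a random list.

### Measurement ensembles

*Attenuated ensemble.* The upper bound comes from making some input modes dim. The bright modes act as a phase reference, as a single mode does in [3, 4, 13]. We will show that only rows supported almost entirely on the dim modes can be ambiguous. In a passive network, the total weight of such rows barely exceeds the number of dim modes.

**Protocol 3** (with $t$ dim modes and attenuation $\eta$).

1. Sample independent standard complex Gaussian vectors $g_1,\dots,g_m\in\mathbb C^n$.
2. Multiply the last $t$ coordinates of each $g_l$ by $\eta$ to obtain $\alpha_l$.
3. Record the noisy intensities $y_{jl}=I_j(\alpha_l)+\epsilon_{jl}$.
4. Return a passive matrix $M^\sharp$ that minimises $\sum_{j,l}\big||\langle M^\sharp_j,\alpha_l\rangle|^2-y_{jl}\big|$.

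**Theorem 4 (Performance guarantee).** *For every $\delta\in(0,1)$ there are $\eta=e^{-O(1/\delta)}$ and $C=e^{O(1/\delta)}$, depending only on $\delta$, with the following property. Let $0\le t<n$ and $m\ge4n-2t+\delta n$. With probability at least $1-3e^{-m}$, Protocol 3 achieves*

$$\Delta(M,M^\sharp)\le(1+\delta)\,t+\frac Cm\sum_{j,l}|\epsilon_{jl}|$$

*simultaneously for all $N$, all passive $M$ and all noise values.*

*Uniform ensemble.* On unitary networks, the uniform ensemble of [1] also retains a guarantee below $4n$, although our bound is about twice as large as (3).

**Proposition 5.** *Let $m\le4n-2$ patterns be drawn independently and uniformly from the unit sphere. Almost surely, any two indistinguishable unitary networks agree, up to row phases, in all but at most $4n-2-m$ rows.*

### Proof strategy

Appendix A proves Theorems 1(a) and 4 using standard dimension counting [2] and net arguments [14].

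For Theorem 1(b), Appendix B locates an indistinguishable pair in a prescribed position relative to two nested subspaces. This step adapts the spinor integrality method of Atiyah and Hirzebruch [15] and Mayer [16], which also underlies [11]. Convex duality then packs many such pairs into one network.

For Theorem 2, the pairs must be exactly orthogonal. Appendix C proves a Borsuk–Ulam-type statement that provides them. Related theorems for torus actions on complex Stiefel manifolds appear in [17]. Here we must also divide out the permutations of the pairs, for which we use the power construction of Steenrod and Evens [18–20]. Appendix D proves Proposition 5.

## Conclusions

We have determined how far the universal guarantee of [1] can be improved by exploiting energy conservation and accepting an approximate answer. On lossless networks, each unit of the error $\Delta$ saves two input patterns, up to a logarithmic correction. For example, overlap $0.99$ requires $3.98n-O(\log n)$ patterns, whatever the ensemble or the algorithm.

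Two questions remain open. For unitary networks and general $m$, our bounds differ by a factor of two. Moreover, step 4 of Protocol 3 is not a convex program, and our stability constant is too large for practical use. We have not shown that an efficient and well-conditioned procedure attains the same trade-off.

## Appendix A: Recovery guarantees for attenuated inputs

Fix $0\le t<n$ and put $r=n-t$. Let $R$ and $S$ be spanned by the first $r$ and the last $t$ coordinate vectors, and write $x=x_R+x_S$. We use the notation

$$u\vee v=\tfrac12(uv^\dagger+vu^\dagger),\qquad \|X\|_g=\frac1m\sum_{l=1}^m|\langle g_l,Xg_l\rangle|.$$

Expanding the square gives

$$\|u\vee v\|_2^2=\tfrac12\Big(\|u\|^2\|v\|^2+\operatorname{Re}\big(\langle u,v\rangle^2\big)\Big). \tag{A1}$$

### 1. A deterministic guarantee

**Proposition 6.** *Suppose that $g_1,\dots,g_m$ and $0<\tau\le K$ satisfy*

$$\|u\vee v\|_g\ge\tau\|u\vee v\|_2\qquad\text{for all }u\in R,\ v\in\mathbb C^n, \tag{A2}$$

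$$\|u\vee v\|_g\le K\|u\|\|v\|\qquad\text{for all }u,v\in\mathbb C^n. \tag{A3}$$

*Let $\gamma\in(0,1)$ and $\eta=\tau\sqrt\gamma/(4K)$. Define $Tx=x_R+\eta x_S$ and $\alpha_l=Tg_l$. Then any passive networks $M,M'$, with intensities $I_j,I_j'$, obey*

$$\Delta(M,M')\le\frac t{1-\gamma}+\frac{\sqrt2}{\tau\eta\sqrt\gamma}\cdot\frac1m\sum_{j,l}|I_j(\alpha_l)-I'_j(\alpha_l)|. \tag{A4}$$

*Proof.* Fix $j$ and set $x=M_j$, $y=M_j'$ and $\omega=\|x\|^2+\|y\|^2$. Change the phase of $y$ so that $\langle x_R,y_R\rangle\ge0$. This row contributes $d_j^2/2$ to $\Delta$, where

$$d_j=\min_\phi\|x-e^{i\phi}y\|\le\min\{\sqrt\omega,\ \|x-y\|\}.$$

*Case I: $\|x_R\|^2+\|y_R\|^2<\gamma\omega$.* Then

$$d_j^2\le\omega\le\frac{\|x_S\|^2+\|y_S\|^2}{1-\gamma}.$$

Every column of a passive matrix has norm at most one. Hence $\sum_j\|(M_j)_S\|^2\le t$, and likewise for $M'$. Together, the rows in this case contribute at most $t/(1-\gamma)$.

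*Case II: $\|x_R\|^2+\|y_R\|^2\ge\gamma\omega$.* Put $u=T(x+y)$ and $v=T(x-y)$. Then $u\vee v=(Tx)(Tx)^\dagger-(Ty)(Ty)^\dagger$, so

$$\frac1m\sum_l|I_j(\alpha_l)-I_j'(\alpha_l)|=\|u\vee v\|_g.$$

Our choice of phase ensures that $\|u_R\|^2\ge\gamma\omega$ and that $\langle u_R,v\rangle=\|x_R\|^2-\|y_R\|^2$ is real. By (A1), $\|u_R\vee v\|_2\ge\sqrt{\gamma\omega/2}\,\|v\|$. Moreover, $\|u_S\|\le\eta\sqrt{2\omega}$ and $\|v\|\ge\eta\|x-y\|$. Applying (A2) to $u_R\vee v$ and (A3) to $u_S\vee v$ gives

$$\|u\vee v\|_g\ge\Big(\tau\sqrt{\gamma\omega/2}-K\eta\sqrt{2\omega}\Big)\|v\|=\tau\sqrt{\gamma\omega/8}\,\|v\|\ge\tau\eta\sqrt{\gamma/8}\;d_j^2.$$

Summing over the rows in this case gives the second term of (A4). ∎

To verify (A2), consider the compact set

$$\Theta=\{(u,v)\in R\times\mathbb C^n:\ \|u\|=\|v\|=1,\ \operatorname{Im}\langle u,v\rangle=0\}.$$

Since $u\vee(iu)=0$, every nonzero $u\vee v$ with $u\in R$ is a positive multiple of one that comes from $\Theta$. On $\Theta$, equation (A1) gives $1/\sqrt2\le\|u\vee v\|_2\le1$. It therefore suffices to show that $\|u\vee v\|_g\ge\tau$ on $\Theta$.

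### 2. Proof of Theorem 1(a)

Passive networks always obey $\Delta\le n$, so we may assume $s<n$. Take $t=s$. By (3),

$$m\ge4n-2s-3=2r+2n-3.$$

The set $\Theta$ has real dimension $(2r-1)+(2n-2)$, and $u\vee v$ is unchanged when $u$ and $v$ are multiplied by a common phase. The matrices $u\vee v$ with $(u,v)\in\Theta$ thus form a semialgebraic set of dimension at most $2r+2n-4<m$.

For each such matrix $X$, the equation $\langle g,Xg\rangle=0$ defines a set of dimension at most $2n-1$. The lists $(g_1,\dots,g_m)$ with $\|X\|_g=0$ for some such $X$ therefore form a set of dimension at most

$$2r+2n-4+m(2n-1)<2nm.$$

Choose a list outside this set. By compactness, (A2) and (A3) hold for some $0<\tau\le K$. Proposition 6 with $\gamma=\delta/2$ now bounds the error of any indistinguishable passive pair by $s/(1-\delta/2)\le(1+\delta)s$. ∎

### 3. Proof of Theorem 4

A real standard Gaussian $m\times n$ matrix has operator norm larger than $\sqrt m+\sqrt n+a$ with probability at most $e^{-a^2/2}$ [21, Theorem II.13]. Let $G=(G_1+iG_2)/\sqrt2$ be the matrix with rows $g_l^\dagger$. Apply this bound to $G_1$ and $G_2$ with $a=\sqrt{2m}$. Since $n\le m$, we obtain

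$$\|G\|_\infty^2\le2(2+\sqrt2)^2m\le24m$$

with probability at least $1-2e^{-m}$. On this event, the Cauchy–Schwarz inequality gives (A3) with $K=24$.

Next, fix $(u,v)\in\Theta$ and set $X=u\vee v$. This matrix has rank at most two and an eigenvalue of modulus at least $1/2$. The variable $\langle g_l,Xg_l\rangle$ is a combination of independent standard exponential variables, with the eigenvalues of $X$ as coefficients. Its density is therefore at most $2$. The $\ell_1$-ball of radius $2m\tau$ in $\mathbb R^m$ has volume $(4m\tau)^m/m!$, whence

$$\Pr\big[\|X\|_g\le2\tau\big]\le(8e\tau)^m.$$

Put $p=2r+2n=4n-2t$ and $\tau=e^{-50/\delta}$. In the norm $\max\{\|u\|,\|v\|\}$, the set $\Theta$ contains a $\tau/48$-net of size at most $(144/\tau)^p$. From $p\le4n$ and $m-p\ge\delta n$ we get $m-p\ge\delta m/5$. The probability that $\|u\vee v\|_g\le2\tau$ at some point of the net is thus at most

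$$(144/\tau)^p(8e\tau)^m\le(1152e)^m\,\tau^{\delta m/5}\le e^{-m}.$$

By (A3), passing to a nearest point of the net changes $\|u\vee v\|_g$ by at most $2\cdot24\cdot\tau/48=\tau$. Hence (A2) and (A3) both hold with probability at least $1-3e^{-m}$.

Set $\gamma=\delta/2$ and $\eta=\tau\sqrt\gamma/96$. The true matrix is feasible in step 4 of Protocol 3. The intensities of $M^\sharp$ and $M$ therefore differ by at most $2\sum_{j,l}|\epsilon_{jl}|$ in $\ell_1$-norm. Inserting this into (A4) proves the theorem with $C=2\sqrt2/(\tau\eta\sqrt\gamma)$. ∎

## Appendix B: Proof of Theorem 1(b)

Fix Hermitian $n\times n$ matrices $\Gamma_1,\dots,\Gamma_m$ and put $q=\lceil m/2\rceil$. Coherent inputs correspond to $\Gamma_l=\alpha_l\alpha_l^\dagger$. We call a two-dimensional subspace of $\mathbb C^n$ an *ambiguous plane* if it has an orthonormal basis $x,y$ with

$$\langle x,\Gamma_lx\rangle=\langle y,\Gamma_ly\rangle,\qquad 1\le l\le m. \tag{B1}$$

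### 1. Mathematical preliminaries

Let $H$ be the tautological line bundle on $\mathbb{CP}^{a-1}$. The complex K-theory of this space is $\mathbb Z[z]/(z^a)$, where $z=[H]-1$ [22]. We write $\nu(k)$ for the exponent of $2$ in a positive integer $k$. Kummer's theorem on carries implies $\nu\big(\binom kj\big)\le\log_2k$ for $0\le j\le k$.

**Lemma 7.** *Let $a,b\ge1$. If the real bundle underlying $(H^*)^{\oplus b}$ on $\mathbb{CP}^{a-1}$ embeds in the trivial bundle $\mathbb R^{2r}$, then*

$$r\ge a+b-1-\nu\left(\binom{a+b-2}{a-1}\right).$$

*Proof.* By polar decomposition, we may assume that the embedding is isometric. Denote its restriction to the $j$-th summand by $e_j$.

Choose Majorana operators on $\mathbb C^{2^r}$. These are Hermitian matrices $\chi(e)$, linear in $e\in\mathbb R^{2r}$, with

$$\chi(e)\chi(e')+\chi(e')\chi(e)=2\langle e,e'\rangle\,\mathbb I.$$

For a unit vector $\psi$ in a fibre of $H^*$, define

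$$c_j(\psi)=\tfrac12\big(\chi(e_j(\psi))-i\chi(e_j(i\psi))\big),\qquad 1\le j\le b.$$

The $2b$ vectors $e_j(\psi),e_j(i\psi)$ are orthonormal, so these operators obey the canonical anticommutation relations. They also satisfy $c_j(e^{i\phi}\psi)=e^{i\phi}c_j(\psi)$. The commuting projectors $c_j^\dagger c_j$ therefore depend only on the base point, and they do so continuously.

Their joint eigenspaces split the trivial bundle $\mathbb C^{2^r}$ into subbundles $V_J$, indexed by the set $J\subseteq\{1,\dots,b\}$ of eigenvalues equal to one. The operator $\prod_{j\in J}c_j(\psi)^\dagger$ maps $V_\emptyset$ bijectively onto $V_J$. Its dependence on the phase of $\psi$ shows that $V_J\cong V_\emptyset\otimes H^{\otimes|J|}$. Summing over $J$ gives

$$2^r=[V_\emptyset]\,(2+z)^b\quad\text{in }\mathbb Z[z]/(z^a).$$

Thus $[V_\emptyset]=2^{r-b}(1+z/2)^{-b}$ in $\mathbb Q[z]/(z^a)$. Its coefficient of $z^{a-1}$ is $\pm2^{r-a-b+1}\binom{a+b-2}{a-1}$, and this must be an integer. ∎

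**Proposition 8.** *Let $A\subseteq B\subseteq\mathbb C^n$ be nonzero subspaces of dimensions $a$ and $b$, with $a+b\ge q+\kappa+2$. Then some ambiguous plane is spanned by orthonormal vectors $u\in A$ and $v\in B$.*

*Proof.* Consider the real bilinear map

$$F(u,v)=\big(\operatorname{Re}\langle u,\Gamma_1v\rangle,\dots,\operatorname{Re}\langle u,\Gamma_mv\rangle,\ \operatorname{Re}\langle u,v\rangle,\ \operatorname{Im}\langle u,v\rangle\big)\in\mathbb R^{m+2}.$$

Suppose that $F(u,v)\ne0$ for all nonzero $u\in A$ and $v\in B$. For a complex line $L\subseteq A$ and a unit vector $u\in L$, the map $\varphi\mapsto F(u,\varphi(u))$ is then injective on $\operatorname{Hom}(L,B)$. It does not depend on the phase of $u$.

This embeds $(H^*)^{\oplus b}$ into $\mathbb R^{m+2}\subseteq\mathbb R^{2(q+1)}$ over the projective space of $A$. Since $a+b-2<2n$, the valuation in Lemma 7 is at most $\kappa-1$. The lemma gives $a+b\le q+\kappa+1$, a contradiction.

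Hence $F(u,v)=0$ for some unit vectors $u\in A$ and $v\in B$. They are orthogonal, and $x=(u+v)/\sqrt2$, $y=(u-v)/\sqrt2$ satisfy (B1). ∎

We will also use the following sparsification result.

**Theorem 9** (Theorem 3 in [23]). *Let $B_1,\dots,B_k$ be positive semidefinite Hermitian $n\times n$ matrices with sum $B$, and let $\delta\in(0,1)$. There are weights $\beta_i\ge0$, of which $O(n/\delta^2)$ are nonzero, such that $B\le\sum_i\beta_iB_i\le(1+\delta)B$.*

### 2. Convex geometry

We may assume $s>\kappa$, since otherwise there is nothing to prove. By adding inputs if necessary, we may also assume $q\ge n-1$, so that $s=2n-1-q$. Put

$$c=q+\kappa+2,\qquad \sigma=s-\kappa=2n-c+1.$$

Then $n+1\le c\le2n$.

**Proposition 10.** *There are at most $n^2$ ambiguous planes, with orthogonal projectors $P_i$ and weights $w_i\ge0$, such that*

$$\sum_iw_iP_i\le\mathbb I,\qquad 2\sum_iw_i=\sigma.$$

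*Proof.* Let $\mathcal P$ be the compact set of projectors onto ambiguous planes. Take any density matrix $\rho$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$.

For $1\le a\le b\le n$ with $a+b=c$, apply Proposition 8 to the spans of the first $a$ and the first $b$ eigenvectors of $\rho$. This gives $P\in\mathcal P$ with

$$\operatorname{Tr}(\rho P)=\langle u,\rho u\rangle+\langle v,\rho v\rangle\le\lambda_a+\lambda_b.$$

The interval $\{c-n,\dots,n\}$ has $\sigma$ elements and is preserved by $a\mapsto c-a$. Averaging over it yields

$$\min_{P\in\mathcal P}\operatorname{Tr}(\rho P)\le\frac1\sigma\sum_{a=c-n}^n(\lambda_a+\lambda_{c-a})\le\frac2\sigma.$$

The minimax theorem for a bilinear function on compact convex sets now gives

$$\min_{Q\in\operatorname{conv}\mathcal P}\|Q\|_\infty=\max_\rho\min_{P\in\mathcal P}\operatorname{Tr}(\rho P)\le\frac2\sigma.$$

The Hermitian matrices of trace two form an affine space of dimension $n^2-1$. By Carathéodory's theorem, a minimiser is a convex combination $\sum_ip_iP_i$ with at most $n^2$ terms. Set $w_i=\sigma p_i/2$. ∎

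*Proof of Theorem 1(b).* Let $x_i,y_i$ be a basis of the $i$-th plane that satisfies (B1). Form $M$ from the rows $\sqrt{w_i}\,x_i^\dagger$ and $\sqrt{w_i}\,y_i^\dagger$, followed by the $n$ rows of $(\mathbb I-\sum_iw_iP_i)^{1/2}$. Then $M^\dagger M=\mathbb I$ and $N\le2n^2+n$.

Let $M'$ result from exchanging the two rows belonging to each plane. By (B1), the networks are indistinguishable. Since $x_i\perp y_i$, each exchanged row contributes $w_i$ to (2). Therefore $\Delta(M,M')=\sigma$.

To reduce the number of outputs, apply Theorem 9 to $B_i=w_iP_i$ and replace $w_i$ by $\beta_iw_i/(1+\delta)$. The new weighted sum is still bounded by $\mathbb I$, has trace at least $\sigma/(1+\delta)$, and has $O(n/\delta^2)$ terms. The same construction completes the proof. ∎

## Appendix C: Proof of Theorem 2

Suppose that there are $k$ mutually orthogonal ambiguous planes. Completing their bases (B1) to an orthonormal basis of $\mathbb C^n$ gives a unitary network. Exchanging its $k$ pairs of outputs gives an indistinguishable network at $\Delta=2k$. The upper bounds in Theorem 2 follow from Theorem 1(a), so it remains to find enough orthogonal planes.

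For arbitrary $m$, make the same reductions as in Appendix B.2. Proposition 8 with $A=B$ finds an ambiguous plane in every subspace of dimension at least $c/2$. Remove such planes successively, passing to the orthogonal complement each time. If the process stops after $k$ planes, then $2(n-2k)\le c-1$. This is equivalent to $2k\ge(s-\kappa)/2$.

The exact statement follows from the next result.

**Proposition 11.** *Let $h$ be a power of two, $1\le k\le h$, $n=h+k$ and $m=4h-2$. Any $m$ Hermitian $n\times n$ matrices admit $k$ mutually orthogonal ambiguous planes.*

We will express such a family as a zero of a section of a vector bundle and show that the top Stiefel–Whitney class of this bundle is nonzero. The standard facts on characteristic classes used below can be found in [22]. Put $d=2h-2$, so that $m=2d+2$.

### 1. Reduction to a complex bundle

For a complex plane $E\subseteq\mathbb C^n$, let $\mathbb H_0(E)$ be the three-dimensional real space of traceless Hermitian operators supported on $E$. Let $Y$ be the manifold of pairs $(E,\ell)$, where $\ell$ is a real line in $\mathbb H_0(E)$. It is an $\mathbb{RP}^2$-bundle over the Grassmannian of planes. Denote its tautological real line bundle by $\Lambda$, and define two bundles of real rank $m$:

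$$\xi=(\Lambda^*)^{\oplus m},\qquad \xi'=(\Lambda^*)^{\oplus2}\oplus(\det E^*)^{\oplus d}.$$

**Lemma 12.** *The top Stiefel–Whitney classes $w_m(\xi)$ and $w_m(\xi')$ agree.*

*Proof.* Let $w=w_1(\Lambda)$, and let $\bar c$ be $c_1(\det E^*)$ reduced modulo two. If $E=L_1\oplus L_2$ is an orthogonal splitting, then $\mathbb H_0(E)\cong\mathbb R\oplus\operatorname{Hom}(L_1,L_2)$. By the splitting principle, $\mathbb H_0(E)$ has total Stiefel–Whitney class $1+\bar c$. The projective bundle relation therefore reads $w^3=\bar c\,w$. Iterating it gives $w^{2d+2}=w^2\bar c^{\,d}$, which is the claim. ∎

Let $\widetilde\Omega\subseteq Y^k$ consist of the tuples whose planes are mutually orthogonal. The symmetric group $S_k$ acts freely on it, and $\Omega=\widetilde\Omega/S_k$ is a closed manifold. A bundle $\theta$ on $Y$ induces a bundle $\theta^{[k]}$ on $\Omega$, whose fibre over $\{y_1,\dots,y_k\}$ is $\bigoplus_i\theta_{y_i}$.

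The next lemma is a known property of the multiplicative transfer [18–20]. We include the argument.

**Lemma 13.** *For a real bundle $\theta$ of rank $m$ on $Y$, the class $w_{km}(\theta^{[k]})$ depends only on $w_m(\theta)$.*

*Proof.* Use coefficients in $\mathbb F_2$, and let $\mathcal K$ be the Eilenberg–MacLane space $K(\mathbb F_2,m)$. The reduced cohomology of the smash power $\mathcal K^{\wedge k}$ vanishes below degree $km$ and equals $\mathbb F_2$ in that degree. Consider the fibre bundle

$$\mathcal E=\widetilde\Omega\times_{S_k}\mathcal K^{\wedge k}\longrightarrow\Omega,$$

and identify $\Omega$ with its base-point section. By the Serre spectral sequence, there is a unique class $U\in H^{km}(\mathcal E,\Omega)$ that restricts to the generator on each fibre.

A map $a:Y\to\mathcal K$ defines a section $s_a$ of $\mathcal E$ by the formula $a(y_1)\wedge\dots\wedge a(y_k)$. Homotopic maps give homotopic sections. Hence $s_a^*U\in H^{km}(\Omega)$ depends only on the class in $H^m(Y)$ represented by $a$.

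Now let $a$ be the zero section of $\theta$ followed by a map representing its Thom class. Then $a$ represents $w_m(\theta)$. The smash power of the Thom map sends the fibrewise one-point compactification of $\theta^{[k]}$ to $\mathcal E$. It pulls $U$ back to a class that generates the top cohomology of every fibre sphere, which is the Thom class of $\theta^{[k]}$. Restricting to the zero section gives $s_a^*U=w_{km}(\theta^{[k]})$. ∎

### 2. An odd Euler number

Let $\widetilde{\mathcal B}$ be the manifold of ordered $k$-tuples of mutually orthogonal planes $E_1,\dots,E_k\subseteq\mathbb C^n$. It is a connected partial flag manifold of complex dimension

$$\sum_{i=1}^k2(n-2i)=k(2n-2k-2)=kd.$$

The bundle $\bigoplus_i(\det E_i^*)^{\oplus d}$ descends to a complex bundle $\zeta$ of rank $kd$ on $\mathcal B=\widetilde{\mathcal B}/S_k$.

**Lemma 14.** *The manifold $\mathcal B$ is orientable, and the Euler number of $\zeta$ is odd.*

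*Proof.* We first compute

$$e=\int_{\widetilde{\mathcal B}}\prod_{i=1}^kc_1(\det E_i^*)^d.$$

Let $\mathcal F\subset(\mathbb{CP}^{n-1})^{2k}$ be the connected manifold of mutually orthogonal lines $L_1,\dots,L_{2k}$, and put $z_j=c_1(L_j^*)$. Orthogonal projection defines a section of $\bigoplus_{i<j}\operatorname{Hom}(L_i,L_j)$ with zero set $\mathcal F$. This section is transverse to zero, because tilting $L_j$ towards $L_i$ changes only the $(i,j)$ component to first order. Thus $\mathcal F$ is Poincaré dual to $\pm\prod_{i<j}(z_i-z_j)$.

Setting $E_i=L_{2i-1}\oplus L_{2i}$ makes $\mathcal F$ a bundle over $\widetilde{\mathcal B}$ with fibre $(\mathbb{CP}^1)^k$. The class $\prod_iz_{2i-1}$ integrates to $\pm1$ on this fibre. Up to sign, $e$ is therefore the coefficient of $\prod_jz_j^{n-1}$ in

$$\prod_{i<j}(z_i-z_j)\cdot\prod_{i=1}^kz_{2i-1}(z_{2i-1}+z_{2i})^d. \tag{C1}$$

The first product is a Vandermonde determinant. The exponents in each of its terms are a permutation of $0,\dots,2k-1$. The second product must then supply a permutation of $h-k,\dots,h+k-1$. Each of its $k$ factors is homogeneous of degree $2h-1$, so these exponents must be grouped into the pairs

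$$\{h+j,\ h-1-j\},\qquad 0\le j<k.$$

There are $k!$ ways to assign the pairs to the factors. They carry the same sign, since interchanging two pairs is an even permutation. Reversing the order within one pair changes the sign. Consequently,

$$e=\pm\,k!\prod_{j=0}^{k-1}\left[\binom{2h-2}{h-1-j}-\binom{2h-2}{h-2-j}\right], \tag{C2}$$

where a binomial coefficient with negative lower index is zero. By Pascal's rule, the $j$-th bracket is congruent modulo two to $\binom{2h-1}{h-1-j}$. This number is odd, because $2h$ is a power of two and $0\le h-1-j\le2h-1$.

In particular, $e\ne0$. The top integral cohomology of $\widetilde{\mathcal B}$ thus contains a nonzero $S_k$-invariant class, so $S_k$ preserves orientation. Hence $\mathcal B$ is orientable. The covering $\widetilde{\mathcal B}\to\mathcal B$ has degree $k!$, so $\zeta$ has Euler number $\pm e/k!$, which is odd. ∎

### 3. Proof of Proposition 11

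Forgetting the real lines gives a fibre bundle $\pi:\Omega\to\mathcal B$ with fibre $(\mathbb{RP}^2)^k$, and

$$(\xi')^{[k]}=\big((\Lambda^*)^{\oplus2}\big)^{[k]}\oplus\pi^*\zeta.$$

On each fibre, the top Stiefel–Whitney class of the first summand is the product of the top generators of the $k$ projective planes. It evaluates to one. By Lemma 14, the top Stiefel–Whitney class of $\zeta$ evaluates to one on $\mathcal B$. Integration along the fibres gives $w_{km}((\xi')^{[k]})\ne0$.

Lemmas 12 and 13 now imply $w_{km}(\xi^{[k]})\ne0$. Every continuous section of $\xi^{[k]}$ therefore has a zero.

The functionals $X\mapsto\operatorname{Tr}(\Gamma_lX)$, restricted to the lines $\ell$, define a section of $\xi$ and hence one of $\xi^{[k]}$. A zero of the latter consists of mutually orthogonal planes $E_1,\dots,E_k$ and nonzero operators $X_i\in\mathbb H_0(E_i)$ with $\operatorname{Tr}(\Gamma_lX_i)=0$ for all $l$ and $i$. Each $X_i$ is a multiple of $x_ix_i^\dagger-y_iy_i^\dagger$ for an orthonormal basis of $E_i$, and this basis satisfies (B1).

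This proves Proposition 11. At $m=4h-2$, equation (3) gives $s=2(n-h)=2k$, and Theorem 2 follows. ∎

## Appendix D: Proof of Proposition 5

For a list $\alpha=(\alpha_1,\dots,\alpha_m)$, let $\mathcal N(\alpha)\subseteq\mathbb{CP}^{n-1}$ be the set of lines spanned by vectors that are not determined up to phase by their intensities. If two indistinguishable unitaries differ in $k$ rows, then $\mathcal N(\alpha)$ contains $k$ mutually orthogonal lines.

The pairs $(xx^\dagger,yy^\dagger)$ with $\|x\|=1$ and $xx^\dagger\ne yy^\dagger$ form a semialgebraic set of dimension $4n-3$. For each pair, equality of the intensities imposes one nontrivial real polynomial equation on each $\alpha_l$. For almost every $\alpha$, it follows that

$$\dim\mathcal N(\alpha)\le p:=4n-3-m.$$

If $p<0$, the set is empty and we are done. Otherwise, put $k=p+2$. We may assume $k\le n$, since the claim is trivial for $k>n$.

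Fix a list obeying this dimension bound. For $G\in GL_n(\mathbb C)$, we have $\mathcal N(G\alpha)=(G^\dagger)^{-1}\mathcal N(\alpha)$. The linearly independent $k$-tuples of lines in $\mathcal N(\alpha)$ form a set of dimension at most $kp$. For each such tuple, the matrices $G$ that make its image orthogonal form a set of real codimension $k(k-1)>kp$. Hence, for almost every $G$, the set $\mathcal N(G\alpha)$ contains no $k$ mutually orthogonal lines.

For fixed $G$, the map $\alpha\mapsto G\alpha$ preserves null sets. By Fubini's theorem, for almost every list $\alpha$, the set $\mathcal N(\alpha)$ contains at most $k-1=4n-2-m$ mutually orthogonal lines. Normalising the patterns does not change $\mathcal N(\alpha)$, so the same holds almost surely for the uniform ensemble. ∎
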